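# Fundamental Limits of Linear Gaussian State Estimation Under Pointwise Maximal Leakage with a Recording Eavesdropper

Claude

*Autonomous unpublished manuscript*

**Abstract.** An eavesdropper who intercepts one state estimate can also store the earlier ones. We study how accurately a stable linear Gaussian plant with noisy measurements can be tracked against such an eavesdropper. At every instant, the pointwise maximal leakage (PML) from the current secret to the whole record may exceed $\varepsilon$ with probability at most $\delta$. All causal estimators are allowed, including nonlinear and randomized ones. For small $\delta>0$, one log-determinant program gives the optimal steady-state error, up to a fraction $\delta$ of the signal variance and a budget shift $O(\sqrt{\varepsilon\Lambda}+\Lambda)$. Here $\Lambda$ is logarithmic in the dimension, the mixing time and $1/\delta$. If the secret evolves autonomously, the same accuracy is attained with zero failure probability. For general secrets, zero failure probability adds one constraint for every prediction horizon, and these constraints need not fade as correlations decay. The enlarged program is a lower bound for every plant, and it is the exact per-plant limit for many independent copies of a plant. A finite-horizon version covers every plant and any finite family of linear secrets. Examples show that, at $\delta=0$, an arbitrarily weak coupling to a slower mode can remove most of the utility, and a scalar secret can require a budget proportional to the state dimension.

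**Index Terms:** Privacy, pointwise maximal leakage, Kalman filter, fundamental limits, convex optimization.

## I. Introduction

Networked monitoring systems transmit state estimates for as long as they run. The estimates are meant to describe one variable, such as a line current, but they are correlated with others, such as a household's consumption. The plant model is rarely secret. A listener therefore starts with an accurate prior and refines it with every message.

Pointwise maximal leakage measures the largest factor by which an observation raises the probability of an event concerning the secret. Liu, Kawano and Cao [1] posed the design of state estimators under this criterion. They treat linear observers with additive Gaussian noise, and their designs limit the leakage of a single release. This leaves the basic question open: what is the smallest error that any estimator can achieve, once the listener keeps the messages?

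#### Literature Review

PML was introduced in [3], [4]. Optimal mechanisms on finite alphabets are studied in [5], and the behavior of tail guarantees under post-processing in [6]. The leakage of a Gaussian release is computed in [2]. The closest work is [1]. When the secret is a linear function of the estimated variable, it shows that the Kalman filter leaks most among stable observers without release noise, and it bounds the error of private linear designs from below. It also gives a semidefinite program that is sufficient for privacy. Dynamic privacy has been treated under other criteria, including differential privacy [7], directed information [8] and smoother uncertainty [9]. These results do not determine the PML tradeoff.

Our proofs borrow four ideas.

- The description of attainable covariances by a chain of matrix inequalities comes from sequential rate-distortion theory and Gaussian persuasion [10], [11].
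- Lemma 4.2(a) is a Gaussian instance of the optimality condition for log-optimal portfolios and reverse information projections [12], [13].
- Screening releases by a likelihood ratio follows the privacy watchdog of [14].
- Our regeneration step is Nummelin's splitting [15]. A related random waiting time hides the initial state of a Markov chain in [16].

#### Contributions

Under the standing assumptions of [1], we obtain the following results.

1. An explicit convex function bounds the expected PML of every estimator from below. It yields error bounds that require neither linearity nor a relation between the secret and the estimated variable (Theorem 3.3).
2. For every plant and small $\delta>0$, an explicit estimator matches this bound over an infinite horizon, up to a budget shift that depends on the dimension only logarithmically. For autonomous secrets it does so with $\delta=0$ (Theorem 4.4).
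3. For $N$ independent copies of any plant, we find the exact limiting tradeoff, both for $\delta=0$ and for $\delta=1/N$ (Theorem 4.5). The two limits can differ, because $\delta=0$ forces each release to protect all future secrets.
4. On a finite horizon, we obtain nearly matching bounds with $\delta=0$ for every plant and any finite family of linear secrets (Theorem 4.6).

The lower bounds hold at every size. The upper bounds are informative when $\varepsilon$ is large compared with the logarithmic term, as happens for high-dimensional secrets.

#### Organization

Section II states the problem. Section III gives the lower bounds and Section IV the matching designs. Section V works out three examples, and Section VI concludes. Proofs are in the appendices.

#### Notation

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm, $\preceq$ for the semidefinite order and $\dagger$ for the pseudoinverse. The density of $\mathcal N(0,S)$ is $\varphi_S$, and $\varphi=\varphi_I$. Further, $a_+=\max(a,0)$, $Y_{1:k}=(Y_1,\dots,Y_k)$ and $y_{\le k}=(y_t)_{t\le k}$. Inequalities between measures are setwise.

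## II. Motivation and Problem Formulation

### A. Motivating Example

In the power system of [1], the private load has pole $e^{-0.001}$ after sampling. It changes little over a hundred releases, whereas the added noise is drawn afresh each time. A listener who averages the releases removes most of that noise. A guarantee for one release does not cover this listener.

There is a second difficulty. If secret and record are jointly Gaussian, the PML equals their mutual information plus half a chi-squared variable [2, Sec. III-A]. It is therefore unbounded unless the two are independent. Tail bounds on PML can be destroyed by post-processing, while almost sure bounds cannot [3], [6]. We accordingly study both $\delta>0$ and $\delta=0$.

### B. Problem Formulation

Consider, in steady state, the plant
$$x_{k+1}=Ax_k+Bw_k,\qquad y_k=Cx_k+Dv_k,\qquad k\in\mathbb Z,$$
where $w$ and $v$ are independent standard Gaussian white noises. The secret is $\zeta_k=Fx_k\in\mathbb R^r$, and a fusion center wants $z_k=Hx_k$.

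An *estimator* sends a message $Y_k$ at each time $k\ge1$. The message lies in a standard Borel space. It is a measurable function of $y_{\le k}$ and of private randomness independent of the plant. The fusion center and the eavesdropper both hold $Y_{1:k}$, from which the center computes $\hat z_k$.

Let $\hat x_k=\mathbb E[x_k\mid y_{\le k}]$ be the Kalman estimate and $P$ its error covariance. The mean-square error of $\hat z_k$ is $\operatorname{tr}(HPH^\top)+\mathbb E|H\hat x_k-\hat z_k|^2$. We therefore measure performance by the *excess error*
$$\limsup_{T\to\infty}\frac1T\sum_{k=1}^T\mathbb E|H\hat x_k-\hat z_k|^2 .$$

**Problem 2.1.** Minimize the excess error over all estimators for which, at every $k$, the record $Y_{1:k}$ meets a PML constraint for $\zeta_k$.

### C. Standing Assumptions

We use the assumptions of [1] throughout, and exclude the trivial case $C=0$.

**Assumption 2.2.** $F$ has full row rank, $A$ is Schur stable, $(A,B)$ is controllable, and $DD^\top\succ0$.

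Then $\Sigma=\operatorname{Cov}(x_k)\succ0$, and $P\succ0$ by [1, Lemma 3.1]. An invertible change of the secret does not affect PML, so we normalize $F\Sigma F^\top=I$.

Let $d=\operatorname{rank}(\Sigma-P)$, and write $\hat x_k=V\xi_k$ with $\xi_k\sim\mathcal N(0,I_d)$. The innovations form of the Kalman filter becomes
$$\xi_{k+1}=\bar A\xi_k+e_{k+1},\qquad e_{k+1}\sim\mathcal N(0,I-\bar A\bar A^\top),\tag{1}$$
where $AV=V\bar A$ and $e_{k+1}$ is independent of $y_{\le k}$. The matrix $\bar A$ is Schur stable and $\|\bar A\|\le1$. The *mixing time* $\tau$ is the least positive integer with $\|\bar A^\tau\|\le1/2$. Put
$$Q=V^\top H^\top HV,\qquad G_j=\operatorname{Cov}(\zeta_{k+j},\xi_k)=FV\bar A^j,\qquad \mathcal I=-\tfrac12\log\det(FPF^\top).$$
Silence has excess error $\operatorname{tr}Q$, and $\mathcal I$ is the mutual information between $\zeta_k$ and $y_{\le k}$. Since $G_0G_0^\top=I-FPF^\top$, we have $\|G_j\|<1$ for all $j\ge0$. Given $\xi_k$, the secret $\zeta_{k+j}$ is independent of $Y_{1:k}$.

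### D. Pointwise Maximal Leakage Privacy

Following [4], let
$$\ell(\zeta\to Y)=\log\operatorname*{ess\,sup}\frac{dP_{\zeta\mid Y}}{dP_\zeta},$$
where the supremum is over values of the secret. Thus $\ell(\zeta\to Y)\le\varepsilon$ almost surely if and only if $P_{\zeta,Y}\le e^\varepsilon P_\zeta\otimes P_Y$.

**Definition 2.3.** An estimator is *$(\varepsilon,\delta)$-private* if
$$\mathbb P\big(\ell(\zeta_k\to Y_{1:k})\le\varepsilon\big)\ge1-\delta\qquad\text{for all }k\ge1 .$$
The infimum of the excess error over such estimators is $J(\varepsilon,\delta)$.

We also consider $N$ independent copies of the plant, served by one estimator, with the $N$ secrets protected jointly under budget $N\varepsilon$. The optimal excess error divided by $N$ is denoted by $J_N(\varepsilon,\delta)$. In particular, $J_1=J$.

## III. Privacy Limitations of Causal Estimators

### A. The Leakage Function

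Let $\zeta$ and $\xi$ be centered and jointly Gaussian, each with identity covariance. Let $G=\operatorname{Cov}(\zeta,\xi)$ have rank $\rho$ and norm less than one. Let the rows of $U$ be an orthonormal basis of the row space of $G$. For $0\preceq M\preceq I$, put
$$\Gamma=I-UG^\top GU^\top,\qquad \Omega=I-UMU^\top .$$
The vector $U\xi$ is the part of the data that is relevant to the secret. Its covariance given the secret is $\Gamma$. If a release has a posterior mean of covariance $M$, it leaves error covariance $\Omega$ in $U\xi$. Define
$$\Psi(G,M)=\max_{S\succeq\Gamma}\ \tfrac12\big[\rho-\log\det S-\operatorname{tr}(S^{-1}\Omega)\big],\tag{2}$$
with $\Psi=0$ if $G=0$.

**Lemma 3.1.** Write $\Gamma^{-1/2}\Omega\Gamma^{-1/2}=O\operatorname{diag}(\omega_i)O^\top$ with $O$ orthogonal. The maximum in (2) is attained at $S_*=\Gamma^{1/2}O\operatorname{diag}(\max(1,\omega_i))O^\top\Gamma^{1/2}$, and
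$$\begin{aligned}2\Psi(G,M)&=-\log\det\Gamma+\sum_i\big[(1-\omega_i)_+-\log\max(1,\omega_i)\big]\\&=\min_{W\succeq0}\big[\operatorname{tr}(\Gamma^{-1}W)-\log\det(\Omega+W)\big].\end{aligned}\tag{3}$$
The function $\Psi(G,\cdot)$ is convex and continuous, and
$$\tfrac12\operatorname{tr}(UMU^\top)\le\Psi(G,M)\le-\tfrac12\log\det\Omega .\tag{4}$$

*Proof.* See Appendix A.

Both sides of (4) depend on $G$ only through its row space. Unlike mutual information, $\Psi$ therefore does not tend to zero when $G$ is scaled down, unless $UMU^\top=0$.

The density of $(\zeta,\xi)$ relative to the product of its marginals is
$$\kappa_G(\zeta,x)=\frac{\varphi_{I-G^\top G}(x-G^\top\zeta)}{\varphi(x)}=\frac{\varphi_\Gamma(Ux-UG^\top\zeta)}{\varphi(Ux)} .$$
We abbreviate $\kappa_j=\kappa_{G_j}$. For $S\succeq\Gamma$, define the *score*
$$\sigma_S(x,m)=\log\frac{\varphi_S(U(x-m))}{\varphi(Ux)} .$$

**Lemma 3.2.** Let $Y$ be conditionally independent of $\zeta$ given $\xi$, and let $m=\mathbb E[\xi\mid Y]$. For every $S\succeq\Gamma$, almost surely,
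$$\ell(\zeta\to Y)\ge\log\mathbb E\big[e^{\sigma_S(\xi,m)}\mid Y\big]\ge\mathbb E[\sigma_S(\xi,m)\mid Y].$$
Consequently, $\mathbb E\,\ell(\zeta\to Y)\ge\Psi(G,\operatorname{Cov}m)$.

*Proof.* See Appendix A.

### B. Lower Bounds on the Error

Let $\mathcal M$ be the set of symmetric $M$ with $\bar AM\bar A^\top\preceq M\preceq I$. Its elements are positive semidefinite because $\bar A$ is stable. Define
$$\begin{aligned}\Phi_0(\varepsilon)&=\min\{\operatorname{tr}Q(I-M):\ M\in\mathcal M,\ \Psi(G_0,M)\le\varepsilon\},\\ \Phi_\infty(\varepsilon)&=\min\{\operatorname{tr}Q(I-M):\ M\in\mathcal M,\ \Psi(G_j,M)\le\varepsilon\text{ for all }j\ge0\}.\end{aligned}$$
Both programs are convex, and $M=0$ is feasible. Their values are thus finite, convex and nonincreasing in $\varepsilon\ge0$. By (3), $\Phi_0$ is a log-determinant program in two matrices of order at most $d$.

**Theorem 3.3.** Under Assumption 2.2, for all $N\ge1$, $\varepsilon\ge0$ and $\delta\in[0,1)$,
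$$J_N(\varepsilon,\delta)\ge\Phi_0\big(\varepsilon+\sqrt\delta\,(\mathcal I+r)\big),\qquad J_N(\varepsilon,0)\ge\Phi_\infty(\varepsilon).$$

*Proof.* See Appendix B.

The extra constraints in $\Phi_\infty$ arise because today's record is part of every later record. At $\delta=0$, it must already be safe for $\zeta_{k+j}$. Although $G_j\to0$, the bound (4) shows that these constraints can stay active for arbitrarily large $j$.

## IV. Design of Estimators That Approach the Limits

### A. A Gaussian Release and Its Test

Call $(\xi,m)$ a *Gaussian $M$-pair* if $m\sim\mathcal N(0,M)$ and $\xi-m\sim\mathcal N(0,I-M)$ are independent. The first lemma, which is standard [10], [11], generates such pairs causally.

**Lemma 4.1.** Let $X_t=\bar A_tX_{t-1}+e_t$, where $X_0,e_1,e_2,\dots$ are independent centered Gaussian vectors and each $X_t$ has identity covariance. Let $M_0=0$ and $\bar A_tM_{t-1}\bar A_t^\top\preceq M_t\preceq I$. There are gains $K_t$ and independent Gaussian noises $n_t$ for which the recursion
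$$m_t=\bar A_tm_{t-1}+K_t(X_t-\bar A_tm_{t-1})+n_t,\qquad m_0=0,$$
makes $(X_t,m_t)$ a Gaussian $M_t$-pair, with $X_t-m_t$ independent of $m_{1:t}$.

The second lemma shows that the score used in the lower bound also identifies the releases that are safe to send.

**Lemma 4.2.** Let $(\xi,m)$ be a Gaussian $M$-pair, and put $\sigma=\sigma_{S_*}(\xi,m)$ and $\Psi=\Psi(G,M)$.

(a) For all values of $\zeta$ and $m$, $\ \mathbb E[\kappa_G(\zeta,\xi)e^{-\sigma}\mid m]\le1$.

(b) For all $\mu>0$, $\ \mathbb P(\sigma>\Psi+\sqrt{8\Psi\mu}+\mu)\le e^{-\mu}$.

*Proofs.* See Appendix C.

### B. An Estimator for the Infinite Horizon

Suppressing releases with a high score is not enough, because silence is itself informative. A long silence would indicate a very large state. We hide interruptions among decoys, and hide large excursions by switching to simulated data.

Fix $M\in\mathcal M$, $\alpha\in(0,1/3]$, $R\ge\sqrt d$, and integers
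$$g=\tau\lceil\log_2(2R^2/\alpha)\rceil,\qquad L\ge g/\alpha .$$
Let $\mathcal B=\{x\in\mathbb R^d:|x|\le R\}$, and fix a Borel *test set* $\mathcal T\subset\mathcal B\times\mathbb R^d$.

Block $b\ge0$ consists of the times $bL+1,\dots,(b+1)L$. Up to time $s_b=bL+g$, the estimator sends a blank. The remaining times of the block are *active*. A *run* on a path $(\xi_t)_{t\ge s_b}$ fills them as follows.

- With probability $1-\alpha$, generate $m_t$ from the path by Lemma 4.1, with $m_{s_b}=0$ and $M_t=M$ thereafter. Send $m_t$ as long as $(\xi_t,m_t)\in\mathcal T$. From the first failure on, send blanks.
- With probability $\alpha$, send a *decoy*. Generate $(m_t)$ in the same way from an independent stationary path, and ignore the test. Send it up to a time drawn uniformly from $\{s_b,\dots,(b+1)L\}$, and send blanks afterwards.

Let $p(x,x')$ be the $g$-step transition density of (1). At time $s_b$, the estimator privately sets $\chi_b=1$ with probability
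$$(1-\alpha)\,1_{\mathcal B}(\xi_{bL})\,1_{\mathcal B}(\xi_{s_b})\,\frac{\varphi(\xi_{s_b})}{p(\xi_{bL},\xi_{s_b})},\tag{5}$$
and $\chi_b=0$ otherwise. If $\chi_b=1$, it performs a run on the true path. If $\chi_b=0$, it performs a run on a simulated path of (1), started from $\mathcal N(0,I)$ conditioned on $\mathcal B$. The center outputs $HVm_k$ when it receives a vector $m_k$, and zero otherwise.

In the *announced variant*, $\chi_b$ is published at time $s_b$. The whole schedule is also delayed by a published offset, uniform on $\{0,\dots,L-1\}$.

**Proposition 4.3.** Let $(\xi,m)$ be a Gaussian $M$-pair with $\mathbb P((\xi,m)\notin\mathcal T)\le\alpha/(2L)$. Then both variants have excess error at most $\operatorname{tr}Q(I-M)+16\sqrt\alpha\operatorname{tr}Q$. For $c\ge0$, put $\bar\varepsilon=c+\log(30L/\alpha)$ and consider the condition
$$\mathbb E[\kappa_j(\zeta,\xi)1_{\mathcal T}(\xi,m)\mid m]\le e^c\quad\text{for all }\zeta,m.\tag{6}$$

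(a) If (6) holds for $j=0$, the announced variant is $(\bar\varepsilon,4\alpha)$-private.

(b) If (6) holds for all $j\ge0$, the unannounced variant is $(\bar\varepsilon,0)$-private.

*Proof.* See Appendix D.

The regeneration rule (5) makes the contributions of different blocks to the likelihood ratio add rather than multiply. For each value of the secret, all but two of these contributions are dominated by summable series.

### C. Optimality in Steady State

**Theorem 4.4.** There is a universal constant $c_0$ with the following property. Suppose that Assumption 2.2 holds, and let $\varepsilon\ge0$ and $\delta\in(0,1/2]$. Put
$$\Lambda=\log(d\tau/\delta),\qquad \varepsilon'=\varepsilon+c_0\big(\sqrt{\varepsilon\Lambda}+\Lambda\big).$$
Then
$$\Phi_0\big(\varepsilon'+\sqrt\delta\,(\mathcal I+r)\big)\ \le\ J(\varepsilon',\delta)\ \le\ \Phi_0(\varepsilon)+\delta\operatorname{tr}Q .$$
If the secret is *autonomous*, meaning that $FA=A_FF$ for some matrix $A_F$, then also
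$$\Phi_0(\varepsilon')\ \le\ J(\varepsilon',0)\ \le\ \Phi_0(\varepsilon)+\delta\operatorname{tr}Q .$$

*Proof.* See Appendix E.

For $\delta\le(\mathcal I+r)^{-2}$, the budgets on the two sides differ by $O(\sqrt{\varepsilon\Lambda}+\Lambda)$. The load in the power system of [1] is autonomous, and so is the full state. An almost sure bound for $x_k$ implies the same bound for $Fx_k$. Hence every plant has estimators with finite $\varepsilon$, $\delta=0$, and error arbitrarily close to that of the Kalman filter.

For many copies of a plant, the limit is exact for every secret.

**Theorem 4.5.** Fix a plant satisfying Assumption 2.2 and a budget $\varepsilon>0$. As $N\to\infty$,
$$J_N(\varepsilon,0)=\Phi_\infty(\varepsilon)+O\Big(\sqrt{\tfrac{\log N}N}\Big),\qquad J_N(\varepsilon,1/N)=\Phi_0(\varepsilon)+O\Big(\sqrt{\tfrac{\log N}N}\Big).$$

*Proof.* See Appendix E.

The test in this case is simple. It fails when the sample covariance of the Kalman estimates is too large, or when that of the release errors is too small.

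### D. Arbitrary Secrets on a Finite Horizon

Fix a horizon $T$ and secrets $\zeta^1,\dots,\zeta^q$. Each is a linear function of $x_{1:T}$ with identity covariance, and has a deadline $t_i\le T$. We require $\ell(\zeta^i\to Y_{1:t_i})\le\varepsilon$ almost surely for each $i$. Let $J^T(\varepsilon)$ be the optimal excess error averaged over the horizon.

Let $X_t$ consist of $\xi_0$ and the normalized Kalman innovations at times $1,\dots,t$. It is standard Gaussian, and $\xi_t=\Theta_tX_t$ for some matrix $\Theta_t$. Put $G_{i,t}=\operatorname{Cov}(\zeta^i,X_t)$. Let $\Phi^T(\varepsilon)$ be the value of the convex program
$$\begin{aligned}\min\quad&\frac1T\sum_{t=1}^T\operatorname{tr}Q\Theta_t(I-M_t)\Theta_t^\top\\ \text{s.t.}\quad&M_0=0,\qquad \operatorname{diag}(M_{t-1},0)\preceq M_t\preceq I\quad(1\le t\le T),\\&\Psi(G_{i,t},M_t)\le\varepsilon\quad(1\le i\le q,\ 1\le t\le t_i).\end{aligned}$$

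**Theorem 4.6.** Under Assumption 2.2, let $\varepsilon\ge0$, $\eta\in(0,1)$ and $\Lambda=\log(3qT/\eta^2)$. Then
$$J^T(\varepsilon)\ge\Phi^T(\varepsilon),\qquad J^T\big(\varepsilon+\sqrt{8\varepsilon\Lambda}+2\Lambda\big)\le\Phi^T(\varepsilon)+3\eta\operatorname{tr}Q .$$

*Proof.* See Appendix F.

Taking all deadlines equal to $T$ protects the secrets against hindsight. Taking $T=1$ gives the single-release problem of [1], with $\delta=0$ and no restriction on the estimator.

## V. Examples

### A. A Scalar Plant

For a scalar plant with $H=1$, the floor $\Gamma=1-G_j^2$ is nondecreasing in $j$. Only $j=0$ matters, and (3) gives
$$\frac{\Phi_0(\varepsilon)}{\Sigma-P}=\frac{\Phi_\infty(\varepsilon)}{\Sigma-P}=\begin{cases}e^{-2\varepsilon},&\varepsilon\le\mathcal I,\\ e^{-2\mathcal I}(1+2\mathcal I-2\varepsilon)_+,&\varepsilon\ge\mathcal I.\end{cases}$$
The first branch is Shannon's distortion-rate function for the Kalman estimate. On this branch, sensor noise earns no privacy discount.

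For the example $A=0.8$, $B=C=D=1$ of [1], we have $\mathcal I\approx0.785$. In the limit of many copies, halving the excess error of silence costs $0.347$ per plant. A Gaussian release of this accuracy from one plant has mutual information $0.252$ and mean PML $0.752$.

This plant also shows that the rate for $\delta=0$ in Theorem 4.5 is sharp up to $\sqrt{\log N}$. Take $\varepsilon=\mathcal I+1/2$, so that $\Phi_\infty(\varepsilon)=0$. For any $(N\varepsilon,0)$-private estimator of $N$ copies, let $m_k=\mathbb E[\xi_k\mid Y_{1:k}]$ and
$$X=|\xi_k|^2-N-e^{2\mathcal I}|\xi_k-m_k|^2 .$$
Lemma 3.2 with $S=\Gamma$ gives $\mathbb Ee^{X/2}\le1$, so $\mathbb EX_+\le1$. Therefore
$$e^{2\mathcal I}\,\mathbb E|\xi_k-m_k|^2\ge\mathbb E(|\xi_k|^2-N)_+-1\sim\sqrt{N/\pi},$$
and $J_N(\varepsilon,0)$ is at least of order $N^{-1/2}$.

### B. Weak Coupling to a Slow Mode

Take two independent scalar plants with poles $a_1,a_2\in(0,1)$, each with its own sensor. Let $z_k=x^1_k$, let $\zeta_k$ be proportional to $\gamma x^1_k+x^2_k$, and fix $\varepsilon\in(0,1/2)$. With $V$ diagonal, the unit vector $U_j$ associated with $G_j$ is proportional to $(\gamma V_{11}a_1^j,\ V_{22}a_2^j)$.

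The choice $M=\operatorname{diag}(1,0)$ has zero error. By the upper bound in (4), $\Phi_0(\varepsilon)=0$ for small $|\gamma|$. If $a_1\le a_2$, the same holds for $\Phi_\infty(\varepsilon)$.

If $a_1>a_2$ and $\gamma\ne0$, then $U_j\to(\pm1,0)$. The lower bound in (4) forces $M_{11}\le2\varepsilon$, so
$$J_N(\varepsilon,0)\ge(1-2\varepsilon)\operatorname{tr}Q\qquad\text{for all }N\ge1\text{ and all }\gamma\neq0 .$$
At $\gamma=0$, the Kalman estimate of $z_k$ leaks nothing. The tradeoff is thus discontinuous in the model. Moreover, for small $\gamma\neq0$, the error $J_N(\varepsilon,1/N)$ tends to zero while $J_N(\varepsilon,0)$ does not.

### C. A Scalar Secret That Needs a Budget Linear in the Dimension

Fix $a\in(0,1)$. Let $A$ be $a$ times a direct sum of $q$ planar rotations by angles $2\pi\nu_i$, where $1,\nu_1,\dots,\nu_q$ are rationally independent. Let $B=C=D=H=I$, and let $F$ be proportional to $(1,0,\dots,1,0)$. Then $\Sigma$, $P$ and $Q$ are multiples of the identity, and we may take $\bar A=A$. Neither $\mathcal I$ nor $\tau$ depends on $q$, and $\Phi_\infty(\mathcal I+1/2)=0$.

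Consider an $(\varepsilon,0)$-private estimator, and split $m=\mathbb E[\xi_k\mid Y_{1:k}]$ into planar components $m^i$. The record $Y_{1:k}$ leaks at most $\varepsilon$ about every $\zeta_{k+j}$. Lemma 3.2 with $S=1$ therefore gives $(U_jm)^2\le2\varepsilon$ for all $j$, almost surely. By Kronecker's theorem,
$$\sup_jU_jm=q^{-1/2}\sum_i|m^i|,\qquad\text{so}\qquad \frac1q\sum_i|m^i|\le\sqrt{2\varepsilon/q}.$$
Jensen's inequality gives $\mathbb E|m^i|^4\le8$. Hölder's inequality then gives $q^{-1}\mathbb E|m|^2\le2(2\varepsilon/q)^{1/3}$, and hence
$$J(\varepsilon,0)\ge\big(1-(2\varepsilon/q)^{1/3}\big)\operatorname{tr}Q .$$
Halving the excess error requires $\varepsilon\ge q/16$ at $\delta=0$. At any fixed $\delta>0$, a budget $O(\log q)$ suffices by Theorem 4.4. In particular, the autonomy condition in that theorem cannot be dropped, even if $\Phi_0$ is replaced by $\Phi_\infty$.

## VI. Conclusion

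For stable linear Gaussian plants, the function $\Psi$ determines the cost of PML privacy against a recording eavesdropper in the regimes of Theorems 4.4–4.6. The limits are approached by a Kalman filter followed by a Gaussian release, a test and decoys, with regeneration on the infinite horizon. Zero failure probability is a substantially stronger requirement than small failure probability, because it makes each release answer for all future secrets.

Two questions are not settled here. One is the exact optimum for small budgets in low dimension. The other is the infinite-horizon optimum at $\delta=0$ for a single plant with a non-autonomous secret, where Section V-C shows that $\Phi_\infty$ can be far from tight.

## Appendix A: Proofs of Lemmas 3.1 and 3.2

*Lemma 3.1.* Write $S^{-1}=\Gamma^{-1/2}OXO^\top\Gamma^{-1/2}$. The constraint becomes $0\prec X\preceq I$, and twice the objective is
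$$\rho-\log\det\Gamma+\log\det X-\sum_i\omega_iX_{ii}.$$
By Hadamard's inequality, $X$ may be taken diagonal. The best entries are $X_{ii}=1/\max(1,\omega_i)$. This gives $S_*$, the first line of (3), and continuity.

For $S\succeq\Gamma$ and $W\succeq0$, apply $\log\det Z\le\operatorname{tr}Z-\rho$ to $Z=S^{-1/2}(\Omega+W)S^{-1/2}$. This yields
$$\rho-\log\det S-\operatorname{tr}(S^{-1}\Omega)\le\operatorname{tr}(\Gamma^{-1}W)-\log\det(\Omega+W),$$
with equality at $S=S_*$ and $W=S_*-\Omega\succeq0$. The choices $S=I$ and $W=0$ give (4). Convexity holds because (2) is a maximum of affine functions of $M$. ∎

*Lemma 3.2.* The ratio of posterior to prior density at the value $\zeta$ is $\mathbb E[\kappa_G(\zeta,\xi)\mid Y]$, computed with a regular conditional law of $\xi$. By Fatou's lemma it is lower semicontinuous in $\zeta$, so its essential supremum equals its supremum. Since $UG^\top$ maps onto $\mathbb R^\rho$,
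$$\mathbb E\Big[\frac{\varphi_\Gamma(U\xi-\theta)}{\varphi(U\xi)}\,\Big|\,Y\Big]\le e^{\ell(\zeta\to Y)}\qquad\text{for all }\theta\in\mathbb R^\rho .$$
Averaging over $\theta\sim\mathcal N(Um,S-\Gamma)$ gives the first inequality, and Jensen's inequality gives the second. Finally, $\operatorname{Cov}(\xi-m)=I-\operatorname{Cov}m$, so $\mathbb E\sigma_S(\xi,m)$ is the objective in (2). ∎

## Appendix B: Proof of Theorem 3.3

Let $m_k^i=\mathbb E[\xi^i_k\mid Y_{1:k}]$ for copy $i$, and let $M_k=N^{-1}\sum_i\operatorname{Cov}m_k^i$. The per-plant excess error at time $k$ is at least $\operatorname{tr}Q(I-M_k)$. Causality gives $\mathbb E[m^i_{k+1}\mid Y_{1:k}]=\bar Am^i_k$, and hence
$$\bar AM_k\bar A^\top\preceq M_{k+1}\preceq I .$$

Let $\delta=0$. The joint law of $(\zeta_{k+j},Y_{1:k+j})$ is at most $e^{N\varepsilon}$ times the product of its marginals. Deleting the last $j$ messages preserves this, so $\ell(\zeta_{k+j}\to Y_{1:k})\le N\varepsilon$. Apply Lemma 3.2 with the matrices $I_N\otimes S$ and maximize over $S$. This gives $\Psi(G_j,M_k)\le\varepsilon$ for all $j$ and $k$.

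For general $\delta$, take $j=0$ and let $\sigma$ be the score for $I_N\otimes S$. Since $S\succeq\Gamma$,
$$\sigma\le N\mathcal I+\tfrac12\sum_i|U\xi_k^i|^2 .$$
The right side has $L^2$ norm at most $N(\mathcal I+r)$. Use Lemma 3.2 on the event $\{\ell\le N\varepsilon\}$, and the Cauchy–Schwarz inequality on its complement. We obtain $\mathbb E\sigma\le N\varepsilon+\sqrt\delta N(\mathcal I+r)$. Thus $\Psi(G_0,M_k)\le\varepsilon+\sqrt\delta(\mathcal I+r)$.

In both cases, the averages $\bar M_T=T^{-1}\sum_{k\le T}M_k$ obey the same convex constraints on $\Psi$. They also satisfy $\bar A\bar M_T\bar A^\top\preceq\bar M_T+I/T$. Any limit point is therefore feasible for the relevant program, and its cost is at most the per-plant excess error. ∎

## Appendix C: Proofs of Lemmas 4.1 and 4.2

*Lemma 4.1.* Put $W=M_t-\bar A_tM_{t-1}\bar A_t^\top$ and $\bar W=I-\bar A_tM_{t-1}\bar A_t^\top$, so that $0\preceq W\preceq\bar W$. Take
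$$K_t=W\bar W^\dagger,\qquad \operatorname{Cov}n_t=W-W\bar W^\dagger W\succeq0 .$$
By induction, the prediction error $X_t-\bar A_tm_{t-1}$ has covariance $\bar W$ and is independent of $m_{1:t-1}$. The increment $m_t-\bar A_tm_{t-1}$ has covariance $W$, and its cross-covariance with the prediction error is also $W$. Hence $\operatorname{Cov}m_t=M_t$, and $X_t-m_t$ is uncorrelated with $m_{1:t}$. Joint Gaussianity gives independence. ∎

*Lemma 4.2.* Let $v=U(\xi-m)\sim\mathcal N(0,\Omega)$ and $\theta=U(G^\top\zeta-m)$. Then
$$\kappa_G(\zeta,\xi)e^{-\sigma}=\varphi_\Gamma(v-\theta)/\varphi_{S_*}(v).$$
After the change of coordinates $O^\top\Gamma^{-1/2}$, this is a product of factors $\varphi_1(v_i-\theta_i)/\varphi_{\max(1,\omega_i)}(v_i)$, with independent $v_i\sim\mathcal N(0,\omega_i)$. A factor has mean $1$ if $\omega_i\ge1$, and mean $e^{(\omega_i-1)\theta_i^2/2}\le1$ otherwise. This proves (a).

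Averaging (a) over $\zeta\sim\mathcal N(0,I)$ gives $\mathbb Ee^{-\sigma}\le1$. Up to a constant, $\sigma$ equals $\frac12|U\xi|^2-\frac12|S_*^{-1/2}v|^2$. Both Gaussian vectors here have covariance at most $I$. Diagonalization therefore gives
$$\sigma=\Psi+\sum_ib_i(n_i^2-1),\qquad |b_i|\le\tfrac12,$$
with independent standard normal $n_i$. No $b_i$ equals $-1/2$, since $\mathbb Ee^{-\sigma}$ is finite. Using $t-\log(1+t)\ge t^2/4$ on $(-1,1]$,
$$0\ge\log\mathbb Ee^{-\sigma}=-\Psi+\tfrac12\sum_i[2b_i-\log(1+2b_i)]\ge-\Psi+\tfrac12\sum_ib_i^2 .$$
For $0<s<1$, expanding the logarithm now gives
$$\log\mathbb Ee^{s(\sigma-\Psi)}\le\frac{s^2\sum_ib_i^2}{1-s}\le\frac{2\Psi s^2}{1-s}.$$
If $\log\mathbb Ee^{sX}\le\nu s^2/(2(1-s))$ on $(0,1)$, then $\mathbb P(X>\sqrt{2\nu\mu}+\mu)\le e^{-\mu}$ [17, Sec. 2.4]. Taking $\nu=4\Psi$ proves (b). ∎

The same tail estimate with all $b_i=1/2$ gives
$$\mathbb P(|\xi|^2>2d+3\mu)\le e^{-\mu}\qquad\text{for }\xi\sim\mathcal N(0,I_d).\tag{7}$$

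## Appendix D: Proof of Proposition 4.3

The proof has five steps: regeneration, accuracy, a bound for one block, and the two privacy claims.

**(i) Regeneration.** Let $\vartheta=\|\bar A^g\|$, so that $\vartheta\le\alpha/(2R^2)\le1/(6R^2)$. The density $p(x,\cdot)$ has mean $\bar A^gx$ and covariance between $(1-\vartheta^2)I$ and $I$. For $x,x'\in\mathcal B$,
$$\log\frac{p(x,x')}{\varphi(x')}\ge\frac{|x'|^2}2-\frac{(|x'|+\vartheta R)^2}{2(1-\vartheta^2)}\ge-\frac{\vartheta R^2}{1-\vartheta}\ge-\alpha .$$
Thus (5) is a valid probability.

Let $\mathbb P^0$ be the joint law of a stationary path $(\xi_t)_{t\ge s_b}$ and a run on it. Let $\mathbb P'$ be $\mathbb P^0$ conditioned on $\xi_{s_b}\in\mathcal B$. Since $\mathbb P(\xi\notin\mathcal B)\le\alpha/(2L)$, we have $\mathbb P'\le2\mathbb P^0$.

By the *history* we mean $y_{\le bL}$ together with the randomness used in earlier blocks. Given the history, the event $\{\chi_b=1,\ \xi_{s_b}\in dx'\}$ has probability
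$$(1-\alpha)1_{\mathcal B}(\xi_{bL})1_{\mathcal B}(x')\varphi(x')\,dx' .$$
This yields the following property.

> **(R)** Given the history and $\chi_b=1$, the true path from $s_b$ on and the messages of the run have law $\mathbb P'$. Given $\chi_b=0$, the messages of the run have the same marginal law and are independent of the plant and the history.

**(ii) Accuracy.** Fix an active time $k$. Let $\mathcal G$ be the event that $\chi_b=1$, the run is not a decoy, and no test in the block has failed up to time $k$. On $\{\chi_b=1\}$, the unnormalized law of path and run is at most $\mathbb P^0$. Hence $\mathcal G$ contributes at most $\operatorname{tr}Q(I-M)$ to the error, and
$$\mathbb P(\mathcal G^c)\le2\alpha+(2+L-g)\frac{\alpha}{2L}\le3\alpha .$$
Gaussian moment bounds and (R) give $\mathbb E|HV\xi_k|^4\le3(\operatorname{tr}Q)^2$ and $\mathbb E|\hat z_k|^4\le6(\operatorname{tr}Q)^2$. By the Cauchy–Schwarz and Minkowski inequalities, $\mathcal G^c$ contributes at most
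$$(3^{1/4}+6^{1/4})^2\sqrt{3\alpha}\,\operatorname{tr}Q\le15\sqrt\alpha\,\operatorname{tr}Q .$$
Inactive times have error $\operatorname{tr}Q$ and frequency $g/L\le\alpha$. The error bound follows.

**(iii) One block.** Fix $k>s_b$. Let $Y^b$ be the messages of the run in block $b$ up to time $k$, and let $\pi_b$ be their law. Say that $Y^b$ has *type* $t$ if its last nonblank message is at time $t$, and type $s_b$ if it has none.

Let $Z\ge0$ be an integrable function of $\xi_u$, where $u\ge\min(k,(b+1)L)$. Put $f_t(x)=\mathbb E[Z\mid\xi_t=x]$, and for a Gaussian $M$-pair define
$$h_{s_b}=\mathbb E[f_{s_b}(\xi)1_{\mathcal B}(\xi)],\qquad h_t=\sup_m\mathbb E[f_t(\xi)1_{\mathcal T}(\xi,m)\mid m]\quad(t>s_b).$$
In every case, $h_t\le\sup_{\mathcal B}f_t$. Let $\lambda=2L/\alpha\ge18$. We claim that
$$\mathbb E'[Z\mid Y^b]\le\mathbb E'Z+\lambda h_t\qquad\text{on records of type }t.\tag{8}$$

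Let $\mathcal A$ be a set of such records, identified with their nonblank parts. Let $\nu(\mathcal A)$ be the probability that the untested Gaussian sequence $m_{s_b+1:t}$ lies in $\mathcal A$. The decoys ensure $\pi_b(\mathcal A)\ge(\alpha/L)\nu(\mathcal A)$.

Decoys are independent of $Z$, so they contribute at most $\pi_b(\mathcal A)\,\mathbb E'Z$ to $\mathbb E'[Z;Y^b\in\mathcal A]$. In any other run, type $t>s_b$ requires $(\xi_t,m_t)\in\mathcal T$, and $\xi_{s_b}\in\mathcal B$ always holds under $\mathbb P'$. By $\mathbb P'\le2\mathbb P^0$, the Markov property and Lemma 4.1, these runs contribute at most
$$2h_t\,\nu(\mathcal A)\le\lambda h_t\,\pi_b(\mathcal A).$$
This proves (8).

From now on, fix a value $\zeta$ and take $Z=\kappa_0(\zeta,\xi_k)$. Then $f_t=\kappa_{k-t}(\zeta,\cdot)$ and $\mathbb EZ=1$. The ratio of posterior to prior density of $\zeta_k$ at $\zeta$ is $\mathbb E[Z\mid Y_{1:k}]$.

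**(iv) Proof of (a).** Suppose that $k$ is active, $\chi_b=1$ has been announced, and $Y_k$ is not blank. By (R), (8) with $t=k$, and (6),
$$\mathbb E[Z\mid Y_{1:k}]=\mathbb E'[Z\mid Y^b]\le2+\lambda e^c\le e^{\bar\varepsilon}.$$
By Fubini's theorem, $\ell(\zeta_k\to Y_{1:k})\le\bar\varepsilon$ for almost all such records. Before the first block, the leakage is zero. The random offset places $k$ in the inactive part of a block with probability at most $\alpha$. At an active time, $\mathcal G$ fails with probability at most $3\alpha$. This proves (a).

**(v) Proof of (b).** Let $\bar b$ be the last block with $s_{\bar b}<k$. If there is none, the record is blank. For $b\le\bar b$, define the measure $\Pi_b=\mathbb E[Z;(Y^0,\dots,Y^b)\in\cdot\,]$, and put $\Pi_{-1}=1$. Splitting according to $\chi_b$ and using (R) gives the identity
$$\Pi_b=\Pi_{b-1}\otimes\pi_b+\mathbb P\big(\chi_b=1,\ (Y^0,\dots,Y^{b-1})\in\cdot\,\big)\otimes\big(\mathbb E'[Z;Y^b\in\cdot\,]-(\mathbb E'Z)\,\pi_b\big).$$
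Property (R) also shows that the $Y^b$ are independent. Put
$$\Delta_b=\operatorname{ess\,sup}\mathbb E'[Z\mid Y^b]-\mathbb E'Z\ge0 .$$
Induction on $b$ yields
$$\mathbb E[Z\mid Y_{1:k}]\le1+\sum_{b=0}^{\bar b}\Delta_b .\tag{9}$$

It remains to bound the sum uniformly in $k$ and $\zeta$. Let $\theta_t=G_{k-t}^\top\zeta$ and $a_t=|\theta_t|$. Since $\theta_{t-1}=\bar A^\top\theta_t$, the sequence $a_t$ is nondecreasing and $a_{t-g}\le\vartheta a_t$. If $k-t\ge g$, then $\|G_{k-t}\|\le1/6$, and the definition of $\kappa$ gives
$$\kappa_{k-t}(\zeta,x)\le\exp\big(d\|G_{k-t}\|^2+\theta_t^\top x-a_t^2/2\big).\tag{10}$$
Let $b_*$ be the last block $b\le\bar b$ with $a_{s_b}<5R$, or $b_*=-1$ if there is none. We distinguish three cases.

*The blocks $b_*$ and $\bar b$.* Here we use $h_{s_b}\le1$ and, by (6), $h_t\le e^c$. By (8), each of these at most two blocks has $\Delta_b\le\lambda e^c$.

*The blocks $b_*<b<\bar b$.* For $s_b\le t\le(b+1)L$, we have $k-t\ge g$ and $a_t\ge5R\cdot6^{b-b_*-1}$. On $\mathcal B$, the bound (10) is at most
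$$\exp(R^2+Ra_t-a_t^2/2)\le e^{-a_t^2/4}.$$
By (8), these $\Delta_b$ sum to at most $\lambda\sum_{i\ge0}e^{-25\cdot36^i/4}\le\lambda$.

*The blocks $b<b_*$.* Put $u=(b+1)L$. By the Markov property, $Z$ may be replaced in $\Delta_b$ by $Z_b=\kappa_{k-u}(\zeta,\xi_u)$. Since $s_{b_*}-u\ge(b_*-b)g$,
$$\beta_b:=d\|G_{k-u}\|^2+Ra_u\le6R^2\vartheta^{\,b_*-b}\le6^{-(b_*-b-1)} .$$
Consider either the stationary law, or the law given $\xi_t=x\in\mathcal B$ with $t\le u$. Under each, $\theta_u^\top\xi_u$ is Gaussian with mean at most $Ra_u$ and standard deviation at most $a_u\le\beta_b$. With $n$ standard normal, (10) and convexity give, under each of these laws,
$$\mathbb E(Z_b-1)_+\le\mathbb Ee^{\beta_b(1+|n|)}-1\le\beta_b\big(\mathbb Ee^{1+|n|}-1\big)\le8\beta_b .$$
The stationary mean of $Z_b$ is one. Hence
$$\mathbb E'(1-Z_b)_+\le2\,\mathbb E^0(1-Z_b)_+=2\,\mathbb E^0(Z_b-1)_+\le16\beta_b .$$
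Applying (8) to $(Z_b-1)_+$ now gives
$$\Delta_b\le\mathbb E'(Z_b-1)_++8\lambda\beta_b+\mathbb E'(1-Z_b)=\mathbb E'(1-Z_b)_++8\lambda\beta_b\le9\lambda\beta_b .$$
These terms sum to at most $11\lambda$.

The right side of (9) is therefore at most $1+2\lambda e^c+12\lambda\le15\lambda e^c=e^{\bar\varepsilon}$. This holds for every $k$ and $\zeta$, which proves (b). ∎

## Appendix E: Proofs of Theorems 4.4 and 4.5

The lower bounds follow from Theorem 3.3 and $\Phi_\infty\ge\Phi_0$.

*Theorem 4.4.* Let $M$ attain $\Phi_0(\varepsilon)$. For a constant $c_1\ge2$, choose
$$\alpha=(\delta/16)^2,\qquad L=\lceil c_1e^{3\Lambda}\rceil,\qquad \mu=\log(4L/\alpha),\qquad R^2=2d+3\mu .$$
Then $g=O(\tau(\Lambda+\log c_1))$, while $\alpha L\ge c_1\tau e^\Lambda/256$. A large universal $c_1$ therefore ensures $L\ge g/\alpha$.

Let $\sigma$ be the score of Lemma 4.2 for $G_0$. Put $c=\varepsilon+\sqrt{8\varepsilon\mu}+\mu$ and $\mathcal T=\{|\xi|\le R,\ \sigma\le c\}$. By Lemma 4.2(b) and (7), the test fails with probability at most $2e^{-\mu}=\alpha/(2L)$. Lemma 4.2(a) gives (6) for $j=0$. Since $\mu=O(\Lambda)$, $16\sqrt\alpha=\delta$ and $4\alpha\le\delta$, Proposition 4.3(a) gives the first upper bound.

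If $FA=A_FF$, then $\zeta_{k+j}-A_F^j\zeta_k$ is independent of $(\zeta_k,\xi_k)$. Hence
$$\kappa_j(\zeta,x)=\mathbb E[\kappa_0(\zeta_k,x)\mid\zeta_{k+j}=\zeta].$$
Condition (6) for $j=0$ thus implies it for all $j$, and Proposition 4.3(b) gives the second upper bound. ∎

*Theorem 4.5.* Let $M$ attain $\Phi_\infty(\varepsilon_1)$, with $\varepsilon_1$ chosen below. Apply Proposition 4.3 to the $N$-fold plant, whose mixing time is still $\tau$. Use the matrix $I_N\otimes M$ and the parameters
$$\alpha=1/(4N),\qquad L=N^2,\qquad R^2=2Nd .$$
Then $g=O(\log N)$, so $L\ge g/\alpha$ for large $N$.

Let $h=c_2\sqrt{(\log N)/N}$, and define $\mathcal T$ by
$$\frac1N\sum_i\xi^i\xi^{i\top}\preceq(1+h)I,\qquad \frac1N\sum_i(\xi^i-m^i)(\xi^i-m^i)^\top\succeq(1-h)(I-M).$$
Whiten the second family on the range of $I-M$, and apply Bernstein's inequality to the entries of both sample covariances. For a suitable $c_2=c_2(d)$ and large $N$, the test fails with probability at most $1/(8N^3)=\alpha/(2L)$. Also $h\le1$, so the test implies $|\xi|\le R$.

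For each $j$, let $\sigma^j$ be the single-plant score of Lemma 4.2 for $G_j$. Since $\operatorname{tr}(S_*^{-1}\Omega)\le\rho\le r$, on $\mathcal T$ we have
$$\sum_i\sigma^j(\xi^i,m^i)\le N\Psi(G_j,M)+Nhr\le N(\varepsilon_1+hr)\qquad\text{for all }j\ge0 .$$
Multiplying Lemma 4.2(a) over the copies gives (6) for all $j$, with $c=N(\varepsilon_1+hr)$. Choose $\varepsilon_1=\varepsilon-hr-N^{-1}\log(120N^3)$, which is positive for large $N$. Proposition 4.3(b) gives
$$J_N(\varepsilon,0)\le\Phi_\infty(\varepsilon_1)+8N^{-1/2}\operatorname{tr}Q .$$
The same construction with $M$ attaining $\Phi_0(\varepsilon_1)$, together with Proposition 4.3(a), gives the corresponding bound for $J_N(\varepsilon,1/N)$. Both $\Phi_0$ and $\Phi_\infty$ are finite and convex, hence Lipschitz near $\varepsilon>0$. Comparison with Theorem 3.3 completes the proof. ∎

## Appendix F: Proof of Theorem 4.6

Given $y_{\le0}$, the vector $(x_0,w_0,\dots,w_{T-1})$ has nonsingular covariance because $P\succ0$. Finitely many further measurements with nonsingular noise preserve this property, so $\|G_{i,t}\|<1$. Moreover, $\mathbb E[\zeta^i\mid y_{\le t}]=G_{i,t}X_t$. Hence $\zeta^i$ is independent of $Y_{1:t}$ given $X_t$.

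For any admissible estimator, put $M_t=\operatorname{Cov}\mathbb E[X_t\mid Y_{1:t}]$. As in Appendix B, causality gives the chain of matrix inequalities. Deleting messages and applying Lemma 3.2 gives the constraints on $\Psi$. This proves the lower bound.

For the upper bound, realize an optimal $(M_t)$ by Lemma 4.1. Perform one run on the true data $X_t$ over the times $1,\dots,T$, with decoy probability $\eta$. At time $t$, test whether the scores of Lemma 4.2 for all $G_{i,t}$ with $t\le t_i$ are at most $c=\varepsilon+\sqrt{8\varepsilon\Lambda}+\Lambda$. The center outputs $HV\Theta_tm_t$, or zero on a blank.

Some test fails with probability at most $qTe^{-\Lambda}=\eta^2/3$. By the Cauchy–Schwarz inequality, failures add at most $\eta\operatorname{tr}Q$ to the error. Decoys add at most $2\eta\operatorname{tr}Q$.

Fix $i$, a value $\zeta$, and a set $\mathcal A$ of records $Y_{1:t_i}$ of type $t\in\{0,\dots,t_i\}$. Let $\nu(\mathcal A)$ be the probability that the untested sequence $m_{1:t}$ lies in $\mathcal A$. Suppose first that $t\ge1$, and let $\sigma$ be the score for $G_{i,t}$. Given $\zeta^i=\zeta$, a run that is not a decoy produces a record in $\mathcal A$ with probability at most
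$$\mathbb E\big[\kappa_{G_{i,t}}(\zeta,X_t)1_{\{\sigma\le c\}};\ m_{1:t}\in\mathcal A\big]\le e^c\nu(\mathcal A),$$
by Lemmas 4.1 and 4.2(a). For $t=0$, the bound $e^c\nu(\mathcal A)$ is trivial.

Decoys are independent of the secret and give $\mathcal A$ probability at least $\eta\nu(\mathcal A)/(T+1)$. The likelihood ratio is therefore at most $1+(T+1)e^c/\eta\le e^{c+\Lambda}$. ∎
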